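# Local stability of approximate message passing for regularized Cox regression: the cost of a lagged Nelson–Aalen update

Claude

*Autonomous unpublished manuscript*

**Abstract.** The COX-AMP algorithm of Massa and Coolen alternates a message passing step with a Nelson–Aalen update, so that its cumulative hazard is always one sweep older than its linear predictors. We ask what this lag costs. For the algorithm with stored memory terms and elastic net regularization, we obtain a necessary and sufficient condition for the linear stability of a non-degenerate fixed point, valid for any data set without tied events. We evaluate it for standard Gaussian covariates, independent censoring and ridge regularization, when $p\to\infty$ and $p/n\to0$ arbitrarily slowly. In this setting the fixed point is stable without censoring, but censoring can destabilize it. With rare events, $\delta$ covariates per event, signal strength $\theta_0$ and ridge parameter $\eta$, the threshold is $2(\theta_0^2+\delta)=(1+\eta\delta)^3$. The same thresholds hold for the pseudo-code exactly as printed when $p=o(\sqrt n)$. Removing the lag restores stability throughout these regimes. For Gaussian designs with $p/n\to\zeta>1$ and a weak ridge, the lag forces a local convergence factor of at least $1-O(\eta)$. The algorithm without lag, run with suitable constant step sizes, then converges globally at a rate independent of $\eta$.

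## 1. Introduction

Fitting the Cox model [1] with many covariates requires the minimization of a regularized partial likelihood. Approximate Message Passing (AMP) [2, 3] is attractive for this task, since a sweep costs two matrix-vector products and its fixed point exposes the order parameters of the replica theory. However, AMP is usually formulated for losses that are sums over subjects, and the partial likelihood is not of this form.

Massa and Coolen [4] restore separability by holding the cumulative hazard fixed during each AMP step and refreshing it afterwards. They report that the resulting algorithm, COX-AMP, generally needs damping, and that it fails to converge under weak regularization.

Here we ask whether such failures can be caused by the alternation itself. We compare COX-AMP with a *synchronized* version, in which the hazard and the linear predictors are updated together. The two have the same fixed points, so the static theories of [4, 5] cannot distinguish them. Our main findings are the following.

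**An exact stability criterion.** The Hessian of the Cox loss in the linear predictors has the form $D-K$, with $D$ diagonal and $K\succeq0$. We show that either algorithm can lose stability only through the eigenvalue $-1$, and that this is decided by one symmetric matrix. For the synchronized algorithm that matrix involves $D-K$. For COX-AMP it involves $D+K$ (Theorem 1).

The convergence of AMP is usually tied to the de Almeida–Thouless condition [6, 7], whose empirical form always holds here. Failures caused by designs with non-zero mean or an unfavourable spectrum were analysed in [8, 9]. The closest earlier work is [9], which relates generalized AMP to primal-dual iterations and gives sufficient conditions for the local convergence of its damped form, for separable losses. We borrow that viewpoint. Our reduction to a symmetric matrix resembles the one behind the Bethe Hessian [10].

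**Sharp thresholds for Gaussian covariates.** We evaluate the criterion for ridge regularization and $p=o(n)$, both for a fixed censoring law and for rare events (Theorem 2). COX-AMP can be unstable although the design is centred, independent and Gaussian and the objective is strongly convex. With rare events this can happen without any signal. The synchronized algorithm is stable throughout both regimes; for a fixed censoring law this follows from the Brascamp–Lieb inequality [11]. The instability also affects sparse, lightly penalized fits at any fixed ratio $p/n$ (Theorem 4).

**Slowing down under weak regularization.** For a ridge penalty and $p>n$, the lag creates an eigenvalue within $O(\eta)$ of one (Theorem 5). The synchronized algorithm with suitable constant steps has no such slow mode (Proposition 6).

Except in Theorem 3, the memory terms are stored from the previous sweep, as in [3]. The pseudo-code of [4] recomputes them, and Theorem 3 treats that form. All proofs are in the appendices.

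## 2. Background on the Cox model and COX-AMP

The data are the times $T_j$, the event indicators $\Delta_j$ and the design $X\in\mathbb R^{n\times p}$. There are $m\ge1$ events, at distinct times. The $k$th event befalls subject $(k)$ and has risk set $R_k=\{j:T_j\ge T_{(k)}\}$. Transposition is denoted by a prime.

**Cox partial likelihood.** The estimator $\hat\beta$ minimizes $L(X\beta)+r(\beta)$, where

$$L(h)=\sum_{k=1}^m\Big\{\log\sum_{j\in R_k}e^{h_j}-h_{(k)}\Big\},\qquad r(\beta)=\alpha\|\beta\|_1+\frac\eta2\|\beta\|^2 .$$

Let $\pi_k(h)$ be the probability vector on $R_k$ proportional to $e^{h_j}$, and put

$$d=\sum_k\pi_k,\qquad D={\rm diag}(d),\qquad K=\sum_k\pi_k\pi_k',\qquad H_\pm=D\pm K .$$

Then $\nabla L=d-\Delta$ and $\nabla^2L=H_-\succeq0$. Moreover $d=\Lambda e^{h}$ componentwise, where $\Lambda={\rm NA}(h)$ is the Nelson–Aalen estimator at the observed times:

$${\rm NA}(h)_j=\sum_{k:\,j\in R_k}\Big(\sum_{l\in R_k}e^{h_l}\Big)^{-1}.$$

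**The lagged algorithm.** With ${\rm st}$ denoting soft thresholding, a sweep of COX-AMP reads

$$
\begin{aligned}
&\Lambda^t={\rm NA}(h^{t-1}),\qquad \xi^t=X\beta^{t-1}+\tau^{t-1}s^{t-1},\\
&h^t+\tau^{t-1}s^t=\xi^t,\qquad s^t=d^t-\Delta,\qquad d^t=\Lambda^te^{h^t},\\
&\frac p{\hat\tau^t}=\sum_j\frac{d_j^t}{1+\tau^{t-1}d_j^t},\qquad
\beta^t=\frac{{\rm st}(\beta^{t-1}-\hat\tau^tX's^t,\ \alpha\hat\tau^t)}{1+\eta\hat\tau^t},\qquad
\tau^t=\frac{|A^t|}p\,\frac{\hat\tau^t}{1+\eta\hat\tau^t}.
\end{aligned}\tag{1}
$$

Here $A^t$ is the support of $\beta^t$, or $\{1,\dots,p\}$ if $\alpha=0$. The second line consists of $n$ scalar equations. We write their solution as $h^t=\mathsf h(\xi^t,\Lambda^t,\tau^{t-1})$ and $s^t=\mathsf s(\xi^t,\Lambda^t,\tau^{t-1})$.

We call the steps in (1) *self-tuned*. We also allow *constant* steps $\tau,\hat\tau>0$, including $\hat\tau=\infty$ when $\eta>0$.

Algorithm 1 of [4], the *printed form*, differs from (1) only in the first line. There $h^{t-1}$ is replaced by $\mathsf h(\xi^{t-1},\Lambda^{t-1},\tau^{t-1})$, and $s^{t-1}$ by $\mathsf s(\xi^{t-1},\Lambda^t,\tau^{t-1})$.

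**The synchronized algorithm.** This is (1) with $\Lambda^t={\rm NA}(h^t)$. Equivalently, $h^t={\rm prox}_L(\xi^t,\tau^{t-1})$, a computation that does not involve $X$.

The profile representation of the partial likelihood [12] gives

$$L(h)+m=\min_{\phi_1<\dots<\phi_m}\Big\{\sum_j\big(e^{\phi_{k(j)}+h_j}-\Delta_jh_j\big)-\sum_k\log\big(e^{\phi_k}-e^{\phi_{k-1}}\big)\Big\},$$

where $k(j)$ counts the events up to $T_j$ and $\phi_0=-\infty$. The expression in braces is jointly convex. Adding $\|h-\xi\|^2/2\tau$ and minimizing over each $h_j$ leaves a convex function of $\phi$ with a tridiagonal Hessian. A Newton step for the proximal map therefore costs $O(n)$. Our results assume that this map is evaluated exactly.

**Fixed points.** For all three algorithms, a fixed point has $\beta=\hat\beta$, $h=X\hat\beta$ and $s=\nabla L(h)$. With $a_j=d_j/(1+\tau d_j)$, the self-tuned steps satisfy

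$$|A|=\eta p\tau+\tau\sum_ja_j,\qquad p/\hat\tau=\sum_ja_j .\tag{2}$$

We call the fixed point *regular* if $A\neq\emptyset$, $|(X's)_\mu|<\alpha$ for $\mu\notin A$, and $X_A'H_-X_A+\eta I\succ0$. The sweep is then smooth nearby. The fixed point is *stable* if the Jacobian of the sweep has spectral radius below one, and *unstable* if the spectral radius exceeds one.

## 3. Stability for a given data set

At a regular fixed point define

$$\widetilde H_\pm=H_\pm(I+2\tau H_\pm)^{-1},\qquad
\Gamma_\pm=\frac{\lambda_{\max}(X_A'\widetilde H_\pm X_A)}{\eta+2/\hat\tau}.\tag{3}$$

**Theorem 1.** *Consider a regular fixed point, with self-tuned or constant steps.*

1. *The lagged algorithm is stable if and only if $\Gamma_+<1$, and unstable if and only if $\Gamma_+>1$.*
2. *The same holds for the synchronized algorithm with $\Gamma_-$ in place of $\Gamma_+$.*
3. *For both algorithms, every eigenvalue of modulus at least one is real and at most $-1$.*

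### 3.1. Interpretation

When the linear predictors rise, a synchronized hazard falls and cancels part of the change. This is the term $-K$ in the Hessian. In an oscillation of period two, a hazard that is one sweep late moves in the wrong direction, and $-K$ becomes $+K$.

Since $x\mapsto x/(1+2\tau x)$ is operator monotone, $\Gamma_-\le\Gamma_+$. Hence synchronization never destroys stability.

Both indices are observable in the sense of [4]: by (2), they can be computed from an estimator obtained with any solver.

For ridge regularization and self-tuned steps, $\widetilde H_+\preceq I/2\tau$ and $\eta+2/\hat\tau\ge1/\tau$, so $\Gamma_+\le\|X\|^2/2$. This excludes the instability for large Gaussian designs with $p/n\to\zeta>3+2\sqrt2$.

## 4. Typical behaviour with Gaussian covariates

We now make two assumptions.

- **A1 (Gaussian covariates).** The rows $X_j$ are independent $\mathcal N(0,I_p/p)$ vectors, and $\beta_0=\theta_0\sqrt p\,e$ with $\|e\|=1$ and $\theta_0\ge0$ fixed. We write $Z_j=\sqrt p\,X_j'e$.
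- **A2 (proportional hazards, independent censoring).** The subjects are independent and identically distributed. The latent time $Y$ has cumulative hazard $\Lambda_0(t)e^{\theta_0Z}$, with $\Lambda_0$ continuous and strictly increasing from $0$ to $\infty$. The censoring time $C\le\infty$ is independent of $(X,Y)$. We observe $T=\min(Y,C)$ and $\Delta=1\{Y\le C\}$, with $q=P(\Delta=1)>0$.

Let $n,p\to\infty$ with $p/n\to0$ at any rate. We consider two regimes.

**Regime F (fixed censoring law).** Put $\delta=0$, $\bar Z(t)=\mathbb E[Z\mid Y=t]$ and

$$\gamma_\pm=\mathbb E\big[Z^2\pm\bar Z(T)^2\mid\Delta=1\big].\tag{4}$$

**Regime R (rare events).** All subjects have the same censoring time $t_n$, and $p/(nq)\to\delta\in(0,\infty)$. Put

$$\gamma_+=1+\frac{2(\theta_0^2+\delta)}{(1+\eta\delta)^2},\qquad\gamma_-=1 .\tag{5}$$

**Theorem 2.** *Assume A1–A2, regime F or R, $\alpha=0$, a fixed $\eta\ge0$ and self-tuned steps. With probability tending to one, there is a unique fixed point, it is regular, and:*

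1. *the lagged algorithm is stable if $\gamma_+<2+\eta\delta$, and unstable if $\gamma_+>2+\eta\delta$;*
2. *the synchronized algorithm is stable.*

The rate at which $p/n\to0$ is arbitrary. By a diagonal argument, in the proportional regime $p/n\to\zeta$ the lower limiting probability of these conclusions therefore tends to one as $\zeta\to0$.

For the printed form we need a smaller dimension, but we also obtain the rate of convergence or divergence.

**Theorem 3.** *In the setting of Theorem 2, suppose that $p=o(\sqrt n)$. The spectral radius of the Jacobian of the printed form converges in probability to the largest modulus of a root of*

$$(1+\eta\delta)z^2+\Big(\frac{\gamma_++\gamma_-}2-1\Big)z-\frac{\gamma_+-\gamma_-}2=0 .\tag{6}$$

*This limit is below one if $\gamma_+<2+\eta\delta$, and above one if $\gamma_+>2+\eta\delta$.*

The instability does not require $p/n$ to be small, provided that the fit is sparse.

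**Theorem 4.** *Assume A1–A2 with a fixed censoring law for which (4) gives $\gamma_+>2$. Let $p/n\to\zeta\in(0,\infty)$, and let $\alpha,\eta$ depend on $n$ in such a way that $r(\beta_0)=o(n)$. Fix any $k_n=o(n)$. With probability tending to one, every regular fixed point of the self-tuned lagged algorithm with $|A|\le k_n$ is unstable.*

### 4.1. Interpretation

**Without censoring.** In regime F we have $\gamma_+=1+\mathbb E\bar Z(Y)^2<2$. COX-AMP is then stable at every signal strength.

**With a common censoring time.** Keep $q$ fixed and let $\theta_0\to\infty$. The variable $\log\Lambda_0(Y)+\theta_0Z$ is the logarithm of a standard exponential. Hence $\mathbb E(Z-\bar Z(Y))^2=O(\theta_0^{-2})$, and $\Delta\to1\{Z>z_q\}$, where $z_q$ is the upper $q$-quantile of the standard normal law. With $\varphi$ the standard normal density,

$$\gamma_+\longrightarrow2+2z_q\varphi(z_q)/q .$$

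A sufficiently strong signal therefore destabilizes COX-AMP if more than half of the subjects are censored, and does not if fewer than half are.

**With rare events.** The instability condition in regime R is

$$2(\theta_0^2+\delta)>(1+\eta\delta)^3 .\tag{7}$$

Weakening the ridge moves the algorithm towards instability, in qualitative agreement with the observations in [4]. With no signal and no penalty, COX-AMP is unstable below two events per covariate.

### 4.2. Application: how much damping is needed

Suppose that the ridge update of $\beta$ is damped by a factor $\epsilon\in(0,1]$, so that

$$\beta^t=\beta^{t-1}-\epsilon\tau^t(\eta\beta^{t-1}+X's^t).$$

In the linearization this replaces $\hat\tau$ by the solution of $\eta+1/\hat\tau_\epsilon=1/(\epsilon\tau)$. Theorem 1 and the bounds (B.8) below then give the critical damping factor

$$\epsilon_c=\frac{2(1+\eta\delta)}{\gamma_++\eta\delta}.$$

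In the setting of Theorem 2, the damped lagged algorithm is stable for $\epsilon<\epsilon_c$ and unstable for $\epsilon>\epsilon_c$. Since $\gamma_+$ is unbounded, no single factor works for all models.

## 5. Weak regularization with more covariates than subjects

The lag has a second effect, which damping of $\beta$ does not remove. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $X_AX_A'$.

**Theorem 5.** *Consider a regular fixed point with $\eta>0$, $|A|>n$ and $\lambda_->0$. Let the steps be self-tuned, or constant with $\eta\tau\le2$. If*

$$\mu_0:=\frac{2\eta}m\,\mathbf 1'(X_AX_A')^{-1}\mathbf 1\le\frac{\lambda_-}4 ,$$

*then the lagged algorithm has a real eigenvalue in $[(1+\mu_0)^{-1},1)$.*

*Moreover, for a fixed data set with $\alpha=0$ and self-tuned steps, at least $m$ eigenvalues tend to one as $\eta\to0$.*

Take $\alpha=0$, a fixed censoring law and $p/n\to\zeta>1$ under A1–A2. Then

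$$\lambda_\pm\to(1\pm\zeta^{-1/2})^2,\qquad\mu_0\to\frac{2\eta\zeta}{q(\zeta-1)}$$

in probability, because $\mathbf 1'(XX')^{-1}\mathbf 1$ has the law of $np/\chi^2_{p-n+1}$. Reducing the error along the slow mode by a constant factor thus takes at least of order $1/\eta$ sweeps.

**Proposition 6.** *Let $\alpha=0$, $\eta>0$ and $\lambda_->0$. Run the synchronized algorithm with constant steps $\hat\tau=\infty$ and $\tau=(\lambda_++\lambda_-)/2\eta$. It converges from every starting point. From $\beta^0=0$ and $s^0=0$,*

$$\|\beta^t-\hat\beta\|\le\sqrt{\frac{\lambda_+}{\lambda_-}}\Big(\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\Big)^t\|\hat\beta\| .$$

With these steps the synchronized algorithm is the dual proximal gradient method (see [13]), and the contraction argument is standard. Its role here is comparison. For Gaussian designs the factor tends to $2\sqrt\zeta/(1+\zeta)$, whatever the value of $\eta$. Since $\eta\tau\to1+1/\zeta<2$, Theorem 5 applies to the lagged algorithm with the very same steps. The slowing down is therefore caused by the lag.

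## 6. Conclusion

The one-sweep delay of the Nelson–Aalen update produces two failures of COX-AMP. One is an oscillatory instability, which censoring can trigger. The other is a slowing down under weak regularization when $p>n$. In the regimes studied, both can be removed by using the proximal map of the partial likelihood, at no additional cost in products with the design matrix.

Apart from Proposition 6, our results are local. We have not located the threshold $\Gamma_+=1$ at intermediate values of $p/n$, nor proved that the self-tuned synchronized algorithm is stable there. The printed form is covered only for $p=o(\sqrt n)$. In particular, we do not claim that these two mechanisms account for every failure reported in [4].

## Appendix A. Proof of Theorem 1

### A.1. Linearization

Near a regular fixed point, the inactive coordinates vanish after one sweep. We drop them and write $X$ for $X_A$. Equations (1) give

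$$h^t+\tau^{t-1}(s^t-s^{t-1})=X\beta^{t-1},\qquad
\frac{\beta^t-\beta^{t-1}}{\hat\tau^t}+\eta\beta^t+\alpha\,{\rm sgn}\,\hat\beta=-X's^t .$$

The steps multiply differences that vanish at the fixed point. Their variations therefore do not affect $(\beta,h,s)$ to first order, and the Jacobian is block triangular.

For self-tuned steps, the block of $\tau$ is the number $\chi=\sum_j(\tau a_j)^2/|A|$. This is the empirical de Almeida–Thouless parameter. It lies in $[0,1)$, by (2) and $\tau a_j<1$.

Put $(D_0,K_0)=(D,K)$ for the lagged algorithm and $(D_0,K_0)=(D-K,0)$ for the synchronized one. In both cases $D_0\succeq K_0\succeq0$, and the variations satisfy $s^t=D_0h^t-K_0h^{t-1}$. Hence $z=1/\omega$ is an eigenvalue of the remaining block exactly when

$$s=(D_0-\omega K_0)h,\qquad h+\tau(1-\omega)s=\omega X\beta,\qquad
\Big(\eta+\frac{1-\omega}{\hat\tau}\Big)\beta=-X's\tag{A.1}$$

has a non-zero complex solution.

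### A.2. Location of the eigenvalues

Let $0<|\omega|\le1$, $\mathsf d=h^\dagger D_0h$ and $\mathsf k=h^\dagger K_0h$, so that $\mathsf d\ge\mathsf k\ge0$. Multiplying the second equation of (A.1) by $s^\dagger$ and using the other two gives

$$\mathsf d-\bar\omega\mathsf k+\tau(1-\omega)\|s\|^2+\omega\Big(\eta+\frac{1-\bar\omega}{\hat\tau}\Big)\|\beta\|^2=0 .\tag{A.2}$$

*Non-real $\omega$.* The imaginary part of (A.2) gives $\tau\|s\|^2=\mathsf k+(\eta+1/\hat\tau)\|\beta\|^2$. Substituting this back,

$$(\mathsf d-\mathsf k)+2(1-{\rm Re}\,\omega)\mathsf k+\Big(\eta+\frac{1-|\omega|^2}{\hat\tau}\Big)\|\beta\|^2=0 .$$

Every term is non-negative, so $\mathsf d=\mathsf k=0$. Thus $s=0$, and (A.1) gives $\beta=0$ and $h=0$.

*Positive $\omega$.* If $\omega<1$, (A.2) forces $s=0$ and $\beta=0$, and hence $h=0$. If $\omega=1$, then $(X'H_-X+\eta I)\beta=0$, and regularity excludes a non-zero solution.

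*Negative $\omega=-\nu$.* Put $F(x)=x/(1+\tau x)$. Eliminating $h$ and $s$ shows that (A.1) has a non-zero solution exactly when

$$X'F\big((1+\nu)(D_0+\nu K_0)\big)X-\Big(\eta\frac{1+\nu}\nu+\frac{(1+\nu)^2}{\nu\hat\tau}\Big)I$$

is singular. The function $F$ is operator monotone, and the scalar in parentheses decreases strictly on $(0,1]$. The largest eigenvalue of this matrix therefore increases strictly and continuously from $-\infty$. At $\nu=1$ it has the sign of $\Gamma_+-1$ for the lagged algorithm, and of $\Gamma_--1$ for the synchronized one. All three assertions follow. ∎

## Appendix B. Proof of Theorem 2

The algorithms depend on the times only through their order, so we take $\Lambda_0(t)=t$. Write $G=\sqrt p\,X$, $b=\beta/\sqrt p$, $\zeta=p/n\to0$ and $\bar\eta=\eta\delta$. For a weight vector $\pi$, write $\pi[x]=\sum_j\pi_jx_j$.

We use three standard facts [14]. Here $g$ is a standard normal vector, and $C,c$ denote positive constants.

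- *Chevet's inequality.* For a subset $\mathcal V$ of the unit ball of $\mathbb R^n$, $\mathbb E\sup_{v\in\mathcal V}\|G'v\|\le\sqrt p+\mathbb E\sup_{v\in\mathcal V}v'g$. The supremum has variance at most one.
- *Covariance concentration.* For fixed $N\succeq0$, $\mathbb E\|G'NG-({\rm tr}N)I\|\le C\big(\sqrt{p\|N\|\,{\rm tr}N}+p\|N\|\big)$.
- *The Vapnik–Chervonenkis inequality.* If $p=o(n)$, the empirical frequencies of all slabs in $\mathbb R^p$ are within any fixed distance of their probabilities, outside an event of probability $e^{-cn}$.

### B.1. A reference fit

For probability vectors $\pi_k^*$ on $R_k$, define $d^*,K^*,H_\pm^*$ as in Section 2. Put $s^*=d^*-\Delta$ and

$$\mathcal K(b)=\sum_k{\rm KL}\big(\pi_k^*\,\|\,\pi_k(Gb)\big).$$

**Lemma B1.** *There are a random subspace $E$ of dimension at most two, vectors $b^*,u^*\in E$ with $\|u^*\|=1$, and vectors $\pi_k^*$, each obtained by conditioning $\pi_k(Gb^*)$ on a subset of $R_k$, with the following properties.*

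1. *$\mathcal K(b^*)=O_P(\zeta m)$ and $\|G's^*+\eta pb^*\|=O_P(\sqrt\zeta\,m)$.*
2. *$\|d^*\|+\|d(Gb^*)\|=O_P(m/\sqrt n)$, ${\rm tr}K^*=o_P(m)$ and $\sum_j\exp\|P_EG_j\|=O_P(n)$, where $P_E$ projects onto $E$.*
3. *Uniformly over unit $u\in E$, $(Gu)'H_\pm^*Gu=m\,u'\Sigma_\pm u+o_P(m)$, where $\Sigma_\pm=I+(\gamma_\pm-1)u^*u^{*\prime}$.*
4. *With probability tending to one, $\pi_{kj}^*\ge c/n$ for all $k$ in a set of at least $cm$ events and all $j$ in a set of at least $cn$ subjects.*
5. *Given $E$, the $\pi_k^*$ and the $P_EG_j$, the rows with $d_j^*>0$ have independent standard normal projections on $E^\perp$.*

*Proof in regime F.* Take $u^*=e$, $E=\mathbb Re$, $b^*=\theta_0e$ and $\pi_k^*=\pi_k(Gb^*)$. Then $\mathcal K(b^*)=0$. Property 5 and the exponential moment bound are immediate.

Given the covariates, the past and the time of the $k$th event, the failing subject has law $\pi_k^*$. Thus $s^*$ is a sum of martingale differences, and

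$$\mathbb E\|s^*\|^2\le n,\qquad\mathbb E(Z's^*)^2\le\mathbb E\sum_j\Delta_jZ_j^2\le n .$$

Together with property 5 and $m/n\to q$, this proves property 1 and the bound on $\|d^*\|$.

Fix $t$ with $P(T\ge t)>0$. Uniformly over the events before $t$, the law of large numbers gives $\|\pi_k^*\|^2=O_P(1/n)$ and

$$\pi_k^*[Z^l]=\mathbb E[Z^l\mid Y=t']\big|_{t'=T_{(k)}}+o_P(1),\qquad l=1,2 .$$

The later events contribute, in expectation, at most $2n\,\mathbb E[\Delta(1+Z^2)1\{T>t\}]$ to each of ${\rm tr}K^*$ and $Z'H_\pm^*Z$. A suitable $t$ makes this an arbitrarily small multiple of $n$. This completes properties 2 and 3.

For property 4, choose $t$ so that also $P(T\le t,\Delta=1)>0$. Use the events before $t$ and the subjects with $T_j\ge t$ and $Z_j\ge0$.

*Proof in regime R.* Here $t_n\asymp q\asymp\zeta$ and $p/m\to\delta$. Let $\bar G$ be the mean of the event rows, and set

$$b^*=\frac{\bar G}{1+\eta p/m},\qquad u^*=\frac{b^*}{\|b^*\|},\qquad E={\rm span}(e,\bar G).$$

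The censored subjects belong to every risk set. Let every $\pi_k^*$ equal the probability vector $\pi^*\propto e^{G_j'b^*}$ on these subjects.

The density of $Z$ among events converges to that of $\mathcal N(\theta_0,1)$, and is bounded by a multiple of it. Hence $\|\bar G\|^2\to\theta_0^2+\delta$.

Let $\bar G_\perp$ be the part of $\bar G$ orthogonal to $e$. Given $\bar G_\perp$, the components of the event rows along it have the law of $\|\bar G_\perp\|+g_j-\bar g$, with $\bar g$ the mean of the $g_j$. Therefore $\sum_j\Delta_j\exp(C\|P_EG_j\|)=O_P(m)$ for every $C$.

Given the indicators and the event rows, the censored rows are independent. Their density with respect to the standard normal law is

$$\exp(-t_ne^{\theta_0Z})/(1-q)=1+O\big(q(1+e^{\theta_0Z})\big).$$

This gives property 5. By the law of large numbers it also gives $\|\pi^*\|^2=O_P(1/n)$ and property 2. Property 4 follows by using the censored rows with $G_j'b^*\ge0$.

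Tilting a standard normal law by $e^{x'b^*}$ shifts it by $b^*$. Consequently, on $E$, the rows have $\pi^*$-mean $b^*+O_P(q+n^{-1/2})$ and $\pi^*$-covariance $I+o_P(1)$. This is property 3. On $E^\perp$ their $\pi^*$-mean has norm $O_P(\sqrt p\,\|\pi^*\|)=O_P(\sqrt\zeta)$.

Finally,

$$G's^*+\eta pb^*=m(G'\pi^*-b^*),\qquad
\frac{\mathcal K(b^*)}m\le\frac{\sum_j\Delta_je^{G_j'b^*}}{\sum_j(1-\Delta_j)e^{G_j'b^*}}=O_P(m/n).$$

This proves property 1. ∎

### B.2. The estimator is close to the reference

Write $\mathcal O(b)=L(Gb)+\eta p\|b\|^2/2$. Direct substitution gives

$$\mathcal O(b)-\mathcal O(b^*)=\mathcal K(b)-\mathcal K(b^*)+(G's^*+\eta pb^*)'(b-b^*)+\frac{\eta p}2\|b-b^*\|^2 .\tag{B.1}$$

Let $c$ be as in property 4. With probability tending to one, no slab of half-width $c/4$ contains more than $cn/2$ rows of $G$.

On the support of $\pi_k^*$ we have $\pi_{kj}(Gb)=\pi_{kj}^*\exp\{G_j'(b-b^*)-c_k\}$ for some number $c_k$. For each event in property 4, at least $cn/2$ of the subjects in that property have an exponent of modulus at least $c\|b-b^*\|/4$. Since $|1-e^x|\ge\min(|x|,1)/2$, Pinsker's inequality yields

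$$\mathcal K(b)\ge c'm\|b-b^*\|^2\qquad\text{whenever }\|b-b^*\|\le1 .\tag{B.2}$$

By (B.1), (B.2) and property 1, $\mathcal O$ exceeds $\mathcal O(b^*)$ on the sphere of radius $R\sqrt\zeta$ around $b^*$, with probability close to one for large $R$. By convexity a minimizer $\hat b$ exists. Moreover, (B.1) gives $\mathcal K(\hat b)=O_P(\zeta m)$. Writing $\pi_k=\pi_k(G\hat b)$ and using Pinsker's inequality again,

$$\|\hat b-b^*\|=O_P(\sqrt\zeta),\qquad\sum_k\|\pi_k-\pi_k^*\|_1=O_P(\sqrt\zeta\,m).\tag{B.3}$$

The kernel of $H_-$ consists of the vectors that are constant on $R_1$. Since $|R_1|>p$ with probability tending to one, the objective has a positive definite Hessian and (2) has a unique solution. The fixed point is thus unique and regular.

### B.3. Two comparison lemmas

The bound (B.3) allows a few subjects to carry very large weights. The next two lemmas control them.

**Lemma B2.** *Let $\mathcal B$ be the set of diagonal matrices $0\preceq B\preceq I$ with ${\rm tr}B\le\zeta^{1/4}p$. Then*

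$$\sup_{B\in\mathcal B}\|G'BG\|\le(1+o_P(1))p,\qquad\sup_{B\in\mathcal B}(Gu^*)'BGu^*=o_P(p).$$

*In particular, a non-negative diagonal matrix $U$ with $\|U\|=o_P(m/p)$ and ${\rm tr}\,U=O_P(\sqrt\zeta\,m)$ satisfies $\|G'UG\|=o_P(m)$.*

*Proof.* For any vector $y$ and any $\ell>0$,

$$\sup_{B\in\mathcal B}y'By\le\zeta^{1/4}p\,\ell^2+Ce^{-\ell/2}\sum_je^{|y_j|}.$$

Take $\ell=\frac52\log(1/\zeta)$. The right side is $o_P(p)$ for $y=Gu^*$, and has expectation $o(p)$ for $y=g$. Chevet's inequality for $\mathcal V=\{B^{1/2}x:B\in\mathcal B,\|x\|\le1\}$ gives the first bound. For the last claim, note that $U\in\epsilon(m/p)\mathcal B$ with probability tending to one, for every $\epsilon>0$. ∎

**Lemma B3.** *Let $0\le\pi^\circ\le\pi$, where $\pi$ has mass at most one. Put $\epsilon=1-\|\pi^\circ\|_1$, $w=\pi-\pi^\circ$ and $Q_\pm(\pi)=\pi[x^2]\pm\pi[x]^2$. Then*

$$|Q_\pm(\pi)-Q_\pm(\pi^\circ)|\le\epsilon\pi^\circ[x^2]+3w[x^2],\qquad
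Q_+(\pi)\ge Q_+(\pi^\circ)-\epsilon\pi^\circ[x^2]\ge0 .$$

*Proof.* Cauchy–Schwarz gives $w[x]^2\le\epsilon w[x^2]$ and $\pi^\circ[x]^2\le\pi^\circ[x^2]$. Hence $2|\pi^\circ[x]\,w[x]|\le\epsilon\pi^\circ[x^2]+w[x^2]$. Now expand $\pi[x]^2=(\pi^\circ[x]+w[x])^2$. ∎

### B.4. Evaluation of the criterion

**The truncated reference.** Put $M=\sqrt\zeta\,m/p$, and let $\Pi$ be the coordinate projection onto $\{j:d_j^*\le M\}$. The mass of $d^*$ outside this set is at most $\|d^*\|^2/M=O_P(\sqrt\zeta\,m)$.

For any weights $0\le w\le d^*$,

$$\sum_jw_jy_j^2\le\ell^2\|w\|_1+\|d^*\|\Big(\sum_jy_j^41\{|y_j|>\ell\}\Big)^{1/2}.\tag{B.4}$$

By (B.4) and property 2, property 3 remains true for $N_\pm=\Pi H_\pm^*\Pi$. Also $\|N_\pm\|\le2M$ and ${\rm tr}N_\pm=m+o_P(m)$.

By property 5 and covariance concentration, the block of $G'N_\pm G$ on $E^\perp$ is $mI+o_P(m)$. The off-diagonal block has norm $O_P(\sqrt{pMm})=o_P(m)$. Thus, in operator norm,

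$$G'N_\pm G=m\Sigma_\pm+o_P(m).\tag{B.5}$$

**Passing to the estimator.** Let $\pi_k^\circ=\Pi\min(\pi_k,\pi_k^*)$ and $\epsilon_k=1-\|\pi_k^\circ\|_1$. Build $d^\circ$ and $H_\pm^\circ$ from these vectors, and put

$$U={\rm diag}\sum_k\epsilon_k\pi_k^\circ,\qquad W={\rm diag}\sum_k(\pi_k-\pi_k^\circ),\qquad W^*={\rm diag}\sum_k(\Pi\pi_k^*-\pi_k^\circ).$$

By (B.3), all three matrices have trace $O_P(\sqrt\zeta\,m)$. The entries of $U$ and $W^*$ are at most $M$, so $G'UG$ and $G'W^*G$ are $o_P(m)$ by Lemma B2.

Apply Lemma B3 first to $\Pi\pi_k^*$, using (B.5), and then to $\pi_k$. This gives

$$
\begin{gathered}
G'H_\pm^\circ G=m\Sigma_\pm+o_P(m),\qquad 0\preceq H_+^\circ-U\preceq H_+,\\
-(U+3W)\preceq H_\pm-H_\pm^\circ\preceq U+3W .
\end{gathered}\tag{B.6}
$$

**The steps.** We have $\|d^\circ\|_1/(1+\tau M)\le\sum_ja_j\le m$ and $\|d^\circ\|_1=m+o_P(m)$. The right side of the first equation in (2) increases with $\tau$, and exceeds $p$ at $\tau=2p/m$ with probability tending to one. Therefore

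$$\tau\le2p/m,\qquad\tau M\le2\sqrt\zeta,\qquad p/\hat\tau=m+o_P(m),\qquad p/\tau=(1+\bar\eta)m+o_P(m).\tag{B.7}$$

**Lower bound.** Since $\|H_+^\circ-U\|\le2M$, operator monotonicity gives $\widetilde H_+\succeq(H_+^\circ-U)/(1+4\tau M)$. Testing on $Gu^*$ shows that $\lambda_{\max}(G'\widetilde H_+G)\ge\gamma_+m-o_P(m)$.

**Upper bound.** We use the variational formula

$$y'\widetilde H_\pm y=\min_x\{x'H_\pm x+\|y-x\|^2/2\tau\}.$$

For a unit vector $u$, take $y=Gu$ and $x=(I+6\tau W)^{-1}y$. With $\widetilde W=3W(I+6\tau W)^{-1}$, (B.6) gives

$$y'\widetilde H_\pm y\le x'(H_\pm^\circ+U)x+y'\widetilde Wy .$$

With probability tending to one, $2\tau\widetilde W\in\mathcal B$. Split $u$ along $u^*$ and its orthogonal complement. Lemma B2 and (B.7) then give, uniformly in $u$,

$$y'\widetilde Wy\le\tfrac12(1+\bar\eta)\big(1-(u'u^*)^2\big)m+o_P(m).$$

Furthermore, $\|x-y\|^2\le2\tau\,y'\widetilde Wy$ and $0\preceq H_\pm^\circ+U\preceq3MI$. Since $\tau M\to0$, it follows that $x'(H_\pm^\circ+U)x=m\,u'\Sigma_\pm u+o_P(m)$. Altogether,

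$$\frac{\lambda_{\max}(G'\widetilde H_+G)}m\ge\gamma_+-o_P(1),\qquad
\frac{\lambda_{\max}(G'\widetilde H_\pm G)}m\le\max\Big\{\gamma_\pm,\frac{3+\bar\eta}2\Big\}+o_P(1).\tag{B.8}$$

By (3) and (B.7), these quantities are to be compared with $2+\bar\eta$. Theorem 1 now gives the first assertion of Theorem 2.

For the second, it remains to check that $\gamma_-\le1$ in regime F. The density of $Z$ given $Y=t$ is proportional to $\varphi(z)\exp(\theta_0z-te^{\theta_0z})$. The Brascamp–Lieb inequality [11] states that a density $e^{-V}$ with $V''\ge1$ has variance at most one. Hence $\gamma_-=\mathbb E[{\rm Var}(Z\mid Y)\mid\Delta=1]\le1$. ∎

## Appendix C. The printed form and sparse fits

### C.1. Proof of Theorem 3

If $p=o(\sqrt n)$, then (B.3) gives

$$\max_j|G_j'(\hat b-b^*)|=O_P\big(\sqrt{(p+\log n)\zeta}\big)=o_P(1).$$

Property 2 now implies $\max_jd_j=O_P(m/\sqrt n)$, so $\varepsilon:=\tau\max_jd_j=o_P(1)$. The last claim of Lemma B2 thus applies to $W\preceq D$ as well, and (B.6) yields

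$$G'H_\pm G=m\Sigma_\pm+o_P(m).\tag{C.1}$$

Discard the subjects with $d_j=0$, who influence nothing. Equip vectors indexed by subjects with the norm $\|x\|_D^2=x'Dx/m$. Then:

- $P=D^{-1}K$ has norm at most one;
- multiplication by $\bar a=\tau a$ has norm at most $\varepsilon$;
- $b\mapsto Gb$ and its adjoint $x\mapsto G'Dx/m$ have norm $O_P(1)$;
- $\rho=\tau s$ satisfies $\|\rho\|_D^2\le\varepsilon^2+\tau\varepsilon=o_P(1)$, because $s_j^2\le d_j^2+\Delta_j$.

Let $(b,x,f,\sigma)$ denote the variations of $(\beta/\sqrt p,\xi,\log\Lambda,\log\tau)$. The variations of $\mathsf h$ and $\mathsf s$ are $(1-\bar a)(x-\sigma\rho)-\bar af$ and $a(x+f-\sigma\rho)$ respectively. The Jacobian $J$ of the printed form is therefore given by

$$
\begin{aligned}
f^+&=-P\{(1-\bar a)(x-\sigma\rho)-\bar af\},\\
x^+&=Gb+\sigma\rho+\bar a(x+f^+-\sigma\rho),\\
b^+&=(1-\eta\tau)b-\frac\tau pG'v,\qquad v:=a(x^++f^+-\sigma\rho),\\
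\sigma^+&=-\frac\tau p\sum_j\{(1-\bar a_j)^2v_j-a_j\bar a_j\sigma\}.
\end{aligned}
$$

Hence $\|J-J_0\|=o_P(1)$ for an operator $J_0$ of norm $O_P(1)$ whose output does not depend on $(f,\sigma)$. On $(b,x)$ it acts by

$$x^+=Gb,\qquad(1+\bar\eta)b^+=b-G'DGb/m+G'Kx/m .$$

For $z\ne0$, inverting $z-J_0$ reduces, by eliminations of bounded norm, to inverting

$$(1+\bar\eta)z^2I+z(G'DG/m-I)-G'KG/m .$$

By (C.1), this matrix is within $o_P(1)$ of the matrix that equals $(1+\bar\eta)z^2$ on the orthogonal complement of $u^*$, and the left side of (6) on $u^*$.

The resolvent of $J_0$ is thus $O_P(1)$ outside any neighbourhood of $0$ and the roots of (6). By the argument principle, $J_0$ also has an eigenvalue in every small disc around a non-zero root, with probability tending to one. No eigenvalue crosses the boundaries of these neighbourhoods along the segment from $J_0$ to $J$. This proves the convergence of the spectral radius.

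The roots of (6) are real, with a non-positive product. The polynomial equals $\bar\eta+\gamma_->0$ at $z=1$, and $2+\bar\eta-\gamma_+$ at $z=-1$. The last assertion follows. ∎

### C.2. Proof of Theorem 4

Use the reference of regime F, whose properties 2–5 do not require $p=o(n)$. Since $\gamma_+>2$, we have $\theta_0>0$. The assumption $r(\beta_0)=o(n)$ then gives $\eta p=o(n)$.

If $|A|\le k_n$, both $\hat b$ and $b^*$ lie in one of $e^{o(n)}$ fixed subspaces of dimension at most $k_n+1$. A union bound over these subspaces has two consequences. First, $|s^{*\prime}Gu|=o_P(n)$ uniformly over their unit vectors. Second, the slab estimate, and hence (B.2), holds within each of them.

By optimality and convexity, $L(Gb)\le L(Gb^*)+r(\beta_0)$ on the segment from $b^*$ to $\hat b$. Combining this with (B.1) for $\eta=0$ and with (B.2), we obtain

$$\|\hat b-b^*\|=o_P(1),\qquad\sum_k\|\pi_k-\pi_k^*\|_1=o_P(n).$$

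Now construct $\pi_k^\circ$, $H_+^\circ$ and $U$ as in B.4, but with a large constant $M$. Then $\sum_k\epsilon_k\le o_P(n)+\|d^*\|^2/M$. From (2), $k_n\ge\tau\|d^\circ\|_1/(1+\tau M)$, so $\tau=o_P(1)$.

The vector $u=\hat b/\|\hat b\|$ is supported on $A$. It satisfies $\|Gu-Z\|=o_P(\sqrt n)$, because $\|G\|=O_P(\sqrt n)$. The lower bound argument of B.4 gives

$$(Gu)'\widetilde H_+Gu\ge Z'(H_+^\circ-U)Z-o_P(n).$$

Apply Lemma B3 to $\pi_k^\circ\le\pi_k^*$, and bound the error terms by (B.4). Letting $n\to\infty$, then $M\to\infty$, then $\ell\to\infty$, we find that the left side is at least $\gamma_+m-o_P(n)$.

Since $p(\eta+2/\hat\tau)\le2m+o(n)$, we conclude that $\Gamma_+\ge\gamma_+/2-o_P(1)$. Theorem 1 completes the proof. ∎

## Appendix D. Weak regularization

### D.1. Proof of Theorem 5

Write $X$ for $X_A$. Self-tuned steps satisfy $\eta\tau\le1$ by (2), so $\eta\tau\le2$ in all cases. We look for solutions of (A.1) with $\omega=1+\mu$.

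If $\eta\hat\tau\le\mu_0$, take $\mu=\eta\hat\tau$, $h=s=0$ and any non-zero $\beta\in\ker X$.

Otherwise, let $0\le\mu\le\mu_0$. Eliminating $\beta$ gives $h=-V_\mu s$, where

$$V_\mu=\frac{(1+\mu)XX'}{\eta-\mu/\hat\tau}-\tau\mu I\succeq\frac{XX'-2\mu I}\eta\succeq\frac{XX'}{2\eta}.$$

Thus $1/(1+\mu)$ is an eigenvalue whenever the symmetric matrix

$$S_\mu=D-(1+\mu)K+V_\mu^{-1}$$

is singular. We have $S_0\succ0$. Since $\mathbf 1'D\mathbf 1=\mathbf 1'K\mathbf 1=m$,

$$\mathbf 1'S_{\mu_0}\mathbf 1\le-\mu_0m+2\eta\,\mathbf 1'(XX')^{-1}\mathbf 1=0 .$$

By continuity, $S_\mu$ is singular for some $\mu\in(0,\mu_0]$.

For the second assertion, (2) gives $1+\eta\hat\tau=\hat\tau/\tau\ge p/n$. The bound on $V_\mu$ therefore holds for every $0\le\mu<\min(\lambda_-/4,\,p/n-1)$. Fix a positive $\mu$ in this range.

As $\eta\to0$, we have $L(X\hat\beta)\to\inf L=0$, because $X$ is onto. Each $\pi_k$ then concentrates on subject $(k)$, so $D$ and $K$ both tend to ${\rm diag}(\Delta)$. Hence $S_\mu\to-\mu\,{\rm diag}(\Delta)$, which has $m$ negative eigenvalues.

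For small $\eta$, at least $m$ eigenvalue curves of $S$ must therefore cross zero between $0$ and $\mu$. This gives at least $m$ eigenvalues of the Jacobian, counted with multiplicity, in $((1+\mu)^{-1},1)$. Since $\mu$ can be taken arbitrarily small, the assertion follows. ∎

### D.2. Proof of Proposition 6

With $\hat\tau=\infty$ we have $\beta^t=-X's^t/\eta$. Hence, for $t\ge1$,

$$\xi^{t+1}=\Big(I-\frac{XX'}{\eta\tau}\Big)\tau s^t,\qquad\tau s^t=\xi^t-{\rm prox}_L(\xi^t,\tau).$$

The map $\xi\mapsto\xi-{\rm prox}_L(\xi,\tau)$ is non-expansive, and the matrix in parentheses has norm $\kappa=(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$. The iteration is therefore a contraction.

Let $(\xi,s)$ be its fixed point, so that $\|\xi\|\le\kappa\tau\|s\|$. Starting from $\xi^1=0$, we obtain $\|s^t-s\|\le\kappa^t\|s\|$. The stated bound follows from $\eta\|\beta^t-\hat\beta\|\le\sqrt{\lambda_+}\,\|s^t-s\|$ and $\sqrt{\lambda_-}\,\|s\|\le\eta\|\hat\beta\|$. ∎
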